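# MOSH: The Memory Needed for Online Sketching Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Online hashing methods learn a hash function from a small sketch of a data stream. Their guarantees concern the sketch, and leave open how much learning improves the codes and how much memory the improvement requires. We answer both questions for Gaussian data under squared error, for every covariance spectrum and for arbitrary nonlinear hash functions. For codes of length $r$, there is a threshold at memory $r^2$, up to logarithmic factors. Below it, no hash function does asymptotically better than one that has seen no data, and we determine the optimal error with its exact constant. Above it, a one-pass method matches the best quantizer that knows the covariance. The code lengths needed on the two sides can differ by an arbitrarily large factor. For $k$ principal directions in heavy noise, we also find the entire trade-off: one bit of code is worth exactly $k$ bits of memory.

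## 1 INTRODUCTION

Hashing replaces each data vector by a short code from which similarities can be estimated. Data-independent methods [2, 7, 20] fix the encoder in advance and need no training. Data-dependent methods usually spend their bits along the principal directions of the data, which they must first learn and then remember.

Memory is scarce when data arrive in a stream. Online Sketching Hashing (OSH) [11] learns the principal directions from an $\ell\times d$ sketch, where $d$ is the dimension and $\ell$ is proportional to the code length. FROSH, due to Chen, King and Lyu [3], computes such a sketch faster. Both analyses bound the covariance error of the sketch. They do not say whether a much smaller state would suffice, or whether a well-designed data-independent encoder would do equally well.

The difficulty is that a decoder can exploit structure that the encoder does not know [18]. For example, if the data lie in an unknown low-dimensional subspace, a random hash of the finely rounded vector can be decoded accurately by anyone who knows the subspace. A lower bound must cover all such discontinuous encoders. Our contributions are the following.

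- First, we determine the optimal trade-off between code length and error for data-independent hashing. We prove that memory $o(r^2)$, up to a logarithmic factor, does not improve it. The proof allows any training procedure.
- Second, we show that an $O(r)\times O(r)$ sketch, computed in one pass, comes within any fixed factor $1+\epsilon$ of the best quantizer of the same length.
- Third, we measure the error on the principal subspace alone, which is the target of OSH. We show that its memory is then necessary in the worst case, up to word length, and we find the exact exchange rate between memory and code length in heavy noise.

These results are information-theoretic. Our optimal encoders are not computationally efficient, and we measure squared error rather than retrieval precision.

Section 2 gives the model and earlier work. Section 3 states and proves the results. Section 4 evaluates them on an example, and Section 5 concludes.

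**Notation.** Logarithms are natural, so code length and memory are measured in nats. We write $[k]=\{1,\dots,k\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy; $I$ also denotes an identity matrix. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## 2 RELATED WORK

### 2.1 ONLINE SKETCHING HASHING

OSH and FROSH maintain a Frequent Directions sketch [13] and hash a point by the signs of its projections on the rotated leading singular vectors. Thus the data influence the hash function only through a bounded state. We keep this feature and drop every other restriction.

Fix a known spectrum $\lambda_1\ge\dots\ge\lambda_d>0$. Let $U=[u_1,\dots,u_d]$ be uniform on $SO(d)$, and let $\Sigma=U\,\mathrm{diag}(\lambda)\,U^T$. An **$(r,S)$-scheme** consists of:

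- a state $M$ with at most $e^S$ values, which may depend arbitrarily on $U$ and on training data;
- a code $Y=f(X,M)$ with at most $e^r$ values, where $X\sim N(0,\Sigma)$ is a fresh point.

Randomness independent of the data is free and public. We include it in every conditioning without writing it. Put $x=U^TX$ and

$$\hat x=\mathbb E[x\mid Y,U,M],\qquad D_i=\mathbb E(x_i-\hat x_i)^2,\qquad \mathcal D(r,S)=\inf\sum_i D_i,$$

where the infimum is over $(r,S)$-schemes. The decoder therefore knows $\Sigma$, and $S$ counts only what the hash function retains. Our upper bounds hold for each fixed $U$, so all results also hold for the worst-case $U$.

**Remark 1.** The sum $\sum_i\lambda_iD_i$ is the least mean squared error for estimating the inner product of $X$ with an independent query from $N(0,\Sigma)$. Our weighted lower bound therefore also applies to estimates of this inner product by Hamming distance.

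### 2.2 RATE AND DISTORTION

Let $q_r(\Sigma)$ be the least mean squared distance from $N(0,\Sigma)$ to a codebook of at most $e^r$ points. This is the optimum for an encoder that knows $\Sigma$. Every scheme satisfies Shannon's bound [6]

$$r\ge\tfrac12\sum_i\log(\lambda_i/D_i).\tag{1}$$

Optimizing (1) gives reverse water-filling, which spends nothing on weak directions.

In contrast, observing $X+N(0,I/\omega)$ treats all directions alike. Its errors and information content are

$$\delta_i(\omega)=\frac{\lambda_i}{1+\omega\lambda_i},\qquad \Delta(\omega)=\sum_i\delta_i(\omega),\qquad R(\omega)=\frac12\sum_i\log(1+\omega\lambda_i).\tag{2}$$

Additive noise is a classical source of upper bounds in coding with decoder side information [18, 19]. Kipnis and Reeves [10] relate random spherical codes to it. Harbuzova, Ordentlich and Polyanskiy [9] attain the curve (2) in a different problem, in which the decoder does not know the error metric. We know of no earlier proof that (2) is optimal for encoders that do not know the covariance, with or without memory.

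### 2.3 FISHER INFORMATION AND RANDOM PROJECTION

Our lower bound follows Barnes, Han and Özgür [1] in bounding the Fisher information of a message and then using an inequality of van Trees type. Lemma 2 is a form of the de Bruijn and I-MMSE identities [8]. The new step is to apply these tools at every level of the spectrum, and to show that bounded memory forces the information to be spread evenly at each level. Our upper bounds use projection-cost preserving sketches [4, 5] and the side-information code of Li and Anantharam [12].

## 3 THE MEMORY NEEDED FOR HASHING

### 3.1 MOTIVATION, METHOD AND RESULTS

Fix a level $\nu$. On the eigenvectors with $\lambda_i>\nu$, the point $X$ is a signal plus isotropic noise of variance $\nu$. A code that locates the signal along some direction must also describe the noise along it. An encoder with little memory cannot tell these directions apart, so it must describe the noise along all of them. Integrating this cost over $\nu$ gives exactly $R(\omega)$.

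**Theorem 1 (Below the threshold).** *Let $0<\epsilon\le1/2$, $\omega>0$, $R=R(\omega)$ and $L=\log\frac{d\omega\lambda_1}{\epsilon^2R}$. If $S+R\le c\,\epsilon^5R^2/L^2$, then*

$$\mathcal D((1-\epsilon)R,\,S)\ge(1-\epsilon)\Delta(\omega),\qquad \mathcal D((1+\epsilon)R,\,0)\le(1+\epsilon)\Delta(\omega).$$

**Theorem 2 (Above the threshold).** *Let $0<\epsilon\le1/2$, $r\ge1$ and $\ell=\lceil C(r+\log(1/\epsilon))/\epsilon^2\rceil$. There is an $(r,S)$-scheme with*

$$\sum_iD_i\le(1+\epsilon)\,q_r(\Sigma),\qquad S=O\Big(\ell^2\log\frac{\ell\,\mathrm{Tr}\,\Sigma}{q_r(\Sigma)}\Big).$$

*It is trained in one pass over $O(\ell^3/\epsilon^2)$ points, retaining at most $S$ nats between points.*

**Remark 2.** Suppose that the condition number is bounded and $r=\Theta(d)$. Then $L=O(\log(1/\epsilon))$. In this case memory $o(d^2)$ is asymptotically useless, while memory $O(d^2\log d)$ is enough for any fixed $\epsilon$.

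The lower bound in Theorem 1 follows from a more general inequality, which is our main result.

**Theorem 3 (General lower bound).** *Let $0<\epsilon\le1/2$, $\omega>0$, $0<\nu_0<\lambda_1$ and $L=\log(\lambda_1/\nu_0)$. Let $m\ge C/\epsilon^3$ be an integer, and suppose that*

$$(1+\epsilon)r+L\Big(m+\frac{C(S+r)}{\epsilon m}\Big)+\frac{d\omega\nu_0}{2}\le R(\omega).\tag{3}$$

*Then, for all weights $w_1\ge\dots\ge w_d\ge0$, every $(r,S)$-scheme satisfies*

$$\sum_iw_iD_i\ge(1-\epsilon)\sum_{i>2m}w_i\big(\delta_i(\omega)-\nu_0\big).$$

Theorem 2 concerns total error. When the principal directions carry a small share of the variance, capturing them can require more memory.

**Corollary 1.** *Let $C\le k\le d/10$, with $\lambda_i=2$ for $i\le k$ and $\lambda_i=1$ otherwise. If a scheme captures half of the principal variance, meaning $\sum_{i\le k}D_i\le k$, then $r+S/k\ge cd$.*

Thus short codes need $S=\Omega(dk)$ on this spectrum, which is the size of the OSH sketch up to word length. The quantity $r+S/k$ is exactly the right one in the following regime.

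**Theorem 4 (Exchange rate).** *Let $\lambda_i=1$ for $i\le k$ and $\lambda_i=\nu$ otherwise, and put $T=d\nu$. Suppose that $k\to\infty$, $\nu\to0$ and $T/k\to\infty$. Fix $\rho>0$ and $\sigma\ge0$, and let $r=\rho T$ and $S=\sigma kT$. Then, over $(r,S)$-schemes,*

$$\inf\ \frac1k\sum_{i\le k}D_i\ \longrightarrow\ \frac1{1+2(\rho+\sigma)}.$$

### 3.2 IMPLEMENTATION OF THE TWO ENCODERS

**Without memory.** We use the code of [12]. Let $N=\lfloor e^r\rfloor$. The public randomness is a unit-intensity Poisson process $\{(W_j,y_j,t_j)\}$ on $\mathbb R^d\times[N]\times(0,\infty)$. A probability density $p$ on $\mathbb R^d\times[N]$ *selects* the pair $(W_j,y_j)$ that minimizes $t_j/p(W_j,y_j)$.

The encoder selects $(W,Y)$ using $N(X,I/\omega)\times\mathrm{Unif}[N]$ and outputs $Y$. The decoder selects $(\hat W,Y)$ using $N(0,\Sigma+I/\omega)$ times the point mass at $Y$.

**With memory.** Algorithm 1 projects the data before learning their covariance.

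> **Algorithm 1** One-pass training
>
> **Input:** a stream $X_1,X_2,\dots$ and $r,\epsilon,\ell$ as in Theorem 2
>
> 1. Set $\kappa=\epsilon/\ell$, $\mu=\epsilon^2q_r(\Sigma)/\ell$ and $n=\lceil C\ell/\kappa^2\rceil$. These depend on $\Sigma$ only through its spectrum.
> 2. Draw a public matrix $\Pi\in\mathbb R^{\ell\times d}$ with independent $N(0,1/\ell)$ entries. Set $M=0\in\mathbb R^{\ell\times\ell}$.
> 3. For $t\in[n]$, round the entries of $(\Pi X_t)(\Pi X_t)^T$ to multiples of $\kappa\mu/\ell$ and add the result to $M$.
> 4. Set $\hat\Sigma=(M/n+\mu I)/(1-\kappa)$.
> 5. Hash each later point $X$ to the codeword nearest to $\Pi X$ in an optimal codebook of size $\lfloor e^r\rfloor$ for $N(0,\hat\Sigma)$.

If an entry of $M$ ever exceeds $Cn\,\mathrm{Tr}\,\Sigma$ in absolute value, or if $\hat\Sigma$ is not positive definite, we use a constant code. The codebook is a function of $M$, so the memory bound in Theorem 2 holds.

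### 3.3 ERROR ANALYSIS

We use three published results. The first is Talagrand's inequality [15] on $SO(n)$, whose Ricci curvature is $(n-2)/4$ [14].

**Theorem 5 ([14, 15]).** *For $n\ge3$, any law $P$ on $SO(n)$ has a coupling $(O,O')$ with the uniform law such that $\mathbb E\|O-O'\|_F^2\le\frac8{n-2}\mathrm{KL}(P\,\|\,\mathrm{Unif})$.*

**Theorem 6 ([4, 5]).** *Let $A$ have $d$ columns, and let $\Pi$ be as in Algorithm 1 with $\ell\ge C(k+\log(1/p))/\epsilon^2$. With probability at least $1-p$, every orthogonal projection $P$ of rank at most $k$ satisfies*
$$\|(I-P)A\Pi^T\|_F^2=(1\pm\epsilon)\|(I-P)A\|_F^2.$$

**Theorem 7 ([12]).** *The pair $z$ selected by a density $p$ has law $p$. Given $z$, another density $p'$ selects a different pair with probability at most $\min\{1,p(z)/p'(z)\}$.*

We also use two standard facts about Gaussian matrices [17].

- The sample covariance of $n$ Gaussian points in $\mathbb R^\ell$ lies between $1-\kappa$ and $1+\kappa$ times their covariance with probability at least $1-p$, provided that $\kappa<1$ and $n\ge C(\ell+\log(1/p))/\kappa^2$.
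- For $a\ge b$, the least singular value of a standard $a\times b$ Gaussian matrix has mean at least $\sqrt a-\sqrt b$.

**Lemma 1.** *Let $g\sim N(0,I)$, let $Y$ take at most $e^r$ values, and let $K=\mathrm{Cov}(\mathbb E[g\mid Y])$. Then $0\preceq K\preceq I$ and $\mathrm{Tr}\,K\le-\log\det(I-K)\le2r$.*

*Proof.* The residual $g-\mathbb E[g\mid Y]$ has covariance $I-K$. Gaussians maximize entropy for a given covariance, so $r\ge I(g;Y)\ge-\frac12\log\det(I-K)$. The trace bound follows from $t\le-\log(1-t)$. □

**Splitting at a level.** Fix an $(r,S)$-scheme. Realize $x_i=b_i(\lambda_i)$, where the $b_i$ are standard Brownian motions independent of each other and of $(U,M)$. For $\nu>0$, let $k=k(\nu)$ be the number of eigenvalues greater than $\nu$. For $i\le k$, put

$$s_i=\lambda_i-\nu,\qquad \zeta_i=b_i(\nu),\qquad \xi_i=x_i-\zeta_i.$$

Then $\xi\sim N(0,\mathrm{diag}(s))$ and $\zeta\sim N(0,\nu I_k)$ are independent. Define

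$$h=\frac1\nu\,\mathbb E[\zeta\mid Y,\xi,U,M],\qquad J(\nu)=\mathbb E\|h\|^2,\qquad \varphi_\nu(\omega)=\frac\omega{1+\nu\omega}.$$

The next lemma charges the Fisher information $J(\nu)$ at all levels to the code length.

**Lemma 2.** $\int_0^{\lambda_1}J(\nu)\,d\nu\le2r$.

*Proof.* Let $\mathcal H(\nu)=H(Y\mid\xi,U,M)\in[0,r]$. It is nondecreasing by data processing: given $(\xi,U,M)$, the code is independent of the values of $\xi$ at higher levels.

Fix $(U,M)$ and an open interval of levels containing no eigenvalue. Ignoring codes of probability zero, let $p_y(\xi,\nu)=\mathbb P(Y=y\mid\xi,U,M)$. This is a Gaussian convolution of a bounded function. It is smooth and positive, it satisfies $\partial_\nu p_y=\frac12\nabla^2p_y$, where $\nabla^2$ is the Laplacian in $\xi$, and $h=\nabla\log p_Y$. The density $\phi$ of $\xi$ satisfies $\partial_\nu\phi=-\frac12\nabla^2\phi$. Integration by parts gives

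$$-\frac d{d\nu}\sum_y\int\phi\,p_y\log p_y=\frac12\sum_y\int\phi\,\frac{\|\nabla p_y\|^2}{p_y}.$$

Averaging over $(U,M)$ gives $\mathcal H'=J/2$ on each such interval. Monotonicity and $0\le\mathcal H\le r$ finish the proof. □

**Removing one direction.** Any encoder can measure $\|X\|$, so $h$ may be large along $\xi$. We cancel this component using the first $m$ coordinates. Take $\epsilon$ and $m$ as in Theorem 3, and suppose that $k>2m$. Let $g_l=\xi_l/\sqrt{s_l}$ and $\chi=\sum_{l\le m}g_l^2$. Define $\gamma\in\mathbb R^k$ by

$$\gamma_l=\frac{\xi_l}{s_l\chi}\quad(l\le m),\qquad \gamma_l=0\quad(l>m).$$

Then

$$\langle\gamma,\xi\rangle=1,\qquad \mathbb E\|\gamma\|^2\le\mathbb E\frac1{s_m\chi}=\frac1{(m-2)s_m}.\tag{4}$$

For $m<i\le k$, let $a_i=e_i-\xi_i\gamma$, where $e_i$ is a coordinate vector. Each $a_i$ is orthogonal to $\xi$.

By (1), every $D_i$ is positive. Put $\omega_i=1/D_i-1/\lambda_i$ if this is at least $\epsilon/\lambda_i$, and $\omega_i=0$ otherwise. In both cases,

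$$D_i\ge(1-\epsilon)\,\delta_i(\omega_i).\tag{5}$$

**Lemma 3.** *For $m<i\le k$, we have $\mathbb E\langle a_i,h\rangle^2\ge(1-\epsilon/4)\,\varphi_\nu(\omega_i)$.*

*Proof.* We may assume $\omega_i>0$. Let $v=\mathbb E\hat x_i^2=\lambda_i-D_i$ and $F=\hat x_i-(v/\lambda_i)\xi_i$. The code depends on $(\xi,\zeta)$ only through $x$. Hence $\mathbb E\hat x_i\zeta_i=\nu v/\lambda_i$ and $\mathbb E\hat x_i\xi_i=s_iv/\lambda_i$. It follows that

$$\mathbb EFh_i=\frac v{\lambda_i},\qquad \mathbb EF^2=v-\frac{s_iv^2}{\lambda_i^2},\qquad \frac{(\mathbb EFh_i)^2}{\mathbb EF^2}=\varphi_\nu(\omega_i).\tag{6}$$

We next bound the correction due to $\gamma$. Let $x'=(x_1,\dots,x_m)$ and $\eta=\mathbb E[\langle\gamma,\zeta\rangle/\nu\mid x']$. Given $x'$, the variable $\langle\gamma,\zeta\rangle$ is independent of $(F,\xi_i)$. Therefore

$$\mathbb E\,F\xi_i\langle\gamma,h\rangle=\mathbb E\,F\xi_i\langle\gamma,\zeta\rangle/\nu=\mathbb E\,F\xi_i\eta.\tag{7}$$

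We bound $\eta$ in two ways. By (4), $\mathbb E\eta^2\le C/(ms_m\nu)$. Also, given $x'$, the log-density of $(\xi_1,\dots,\xi_m)$ has partial derivatives $\zeta_l/\nu-\xi_l/s_l$. Integration by parts gives $\eta=\mathbb E[\psi\mid x']$, where

$$\psi=\sum_{l\le m}\Big(\frac{\gamma_l\xi_l}{s_l}-\frac{\partial\gamma_l}{\partial\xi_l}\Big)=\sum_{l\le m}\frac1{s_l}\Big(\frac{g_l^2-1}\chi+\frac{2g_l^2}{\chi^2}\Big).$$

The singularity at the origin contributes nothing, since we may take $m\ge10$. The $L^4$ norms of $\sum_{l\le m}(g_l^2-1)/s_l$ and $1/\chi$ are at most $C\sqrt m/s_m$ and $C/m$. The remaining part of $\psi$ is at most $2/(s_m\chi)$. By Hölder's inequality, $\mathbb E\eta^2\le C/(ms_m^2)$.

Now $\xi_i$ is independent of $\eta$, $s_i\le s_m$, and $\nu+s_m=\lambda_m\ge\lambda_i$. The two bounds give

$$\mathbb E(\xi_i\eta)^2\le\frac C{m\max(\nu,s_m)}\le\frac{2C}{m\lambda_i}.$$

Applying Cauchy–Schwarz to $\mathbb E\,F\langle a_i,h\rangle$ and using (6) and (7), we obtain

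$$\big(\mathbb E\langle a_i,h\rangle^2\big)^{1/2}\ge\varphi_\nu(\omega_i)^{1/2}-\Big(\frac{2C}{m\lambda_i}\Big)^{1/2}.$$

Finally, $\varphi_\nu(\omega_i)\ge\epsilon/(2\lambda_i)$. When $m\epsilon^3$ is large enough, the second term is at most $\epsilon/8$ times the first. □

The memory bound enters through the following lemma.

**Lemma 4.** *If $B\subseteq\{m+1,\dots,k\}$ has $m$ elements, then*

$$\frac km\sum_{i\in B}\varphi_\nu(\omega_i)\le(1+\epsilon)J(\nu)+\frac{C(S+r)}{\epsilon m\nu}.$$

*Proof.* Let $Q=[u_1,\dots,u_k]$ and $\mathcal G=(\xi,Q\xi,u_{k+1},\dots,u_d)$. Write $X=Q\xi+Z$. Given $(\xi,U,M)$, the vector $Z$ is centered Gaussian with covariance

$$\nu QQ^T+\sum_{i>k}\lambda_iu_iu_i^T.$$

Both this matrix and $QQ^T$ are determined by $\mathcal G$. So the conditional law of $(Z,Y)$ depends only on $(\mathcal G,M)$. Under this law, let $K$ be the covariance of $\mathbb E[QQ^TZ\mid Y]/\sqrt\nu$. Then $K$ is a function of $(\mathcal G,M)$. By the definition of $h$ and Lemma 1,

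$$\nu\,\mathbb E[hh^T\mid\xi,U,M]=Q^TKQ,\qquad \|K\|\le1,\qquad \mathrm{Tr}\,K\le2r,\qquad \mathbb E\,\mathrm{Tr}\,K=\nu J(\nu).$$

Let $A$ have columns $a_i$ for $i\in B$, and let $\tau=\|\gamma\|^2\|\xi_B\|^2$. Since $A^TA=I+\|\gamma\|^2\xi_B\xi_B^T$, we have $\|A\|_F^2=m+\tau$ and $\|A\|^2=1+\tau$. By (4) and independence, $\mathbb E\tau\le2$.

Given $\mathcal G$, we can write $Q=Q_0O$, where $Q_0$ is fixed and $O$ is uniform on the copy of $SO(k-1)$ that fixes $\xi$. Conditioning also on $M$ changes the law of $O$. Let $\Lambda$ be the relative entropy of the new law with respect to the uniform law. Then $\mathbb E[\Lambda\mid\mathcal G]\le S$, because $M$ has at most $e^S$ values.

For fixed $(\mathcal G,M)$, the function $O\mapsto\|K^{1/2}Q_0OA\|_F$ is $\|A\|$-Lipschitz. The columns of $A$ lie in $\xi^\perp$, so its second moment under the uniform law is at most $(m+\tau)\mathrm{Tr}\,K/(k-1)$. Theorem 5 and Minkowski's inequality give

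$$\Big(\nu\sum_{i\in B}\mathbb E\langle a_i,h\rangle^2\Big)^{1/2}\le\Big(\frac{m\nu J(\nu)+4r}{k-1}\Big)^{1/2}+\Big(\frac{24S}{k-3}\Big)^{1/2}.$$

Square this using $(a+b)^2\le(1+\epsilon/8)a^2+(1+8/\epsilon)b^2$. Since $k>2m\ge C/\epsilon^3$,

$$\frac km\sum_{i\in B}\mathbb E\langle a_i,h\rangle^2\le(1+\epsilon/4)J(\nu)+\frac{C(S+r)}{\epsilon m\nu}.$$

Lemma 3 completes the proof. □

The last lemma concerns the encoder without memory.

**Lemma 5.** *Let $0<\epsilon\le1/2$, $R=R(\omega)$ and $r=(1+\epsilon)R$. The first encoder of Section 3.2 satisfies*

$$\mathbb P(\hat W\ne W)\le2e^{-\epsilon^2R/4},\qquad D_i\le\delta_i(\omega)+7\lambda_ie^{-\epsilon^2R/8}.$$

*Proof.* Write $\delta_i=\delta_i(\omega)$. Let $\iota$ be the log-ratio of the densities of $N(X,I/\omega)$ and $N(0,\Sigma+I/\omega)$ at $W$. In the eigenbasis, $\iota$ has the law of $R+\sum_i\sqrt{\omega\delta_i}\,z_iz_i'$, with independent standard Gaussians $z_i,z_i'$. For $0\le t\le1$,

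$$\mathbb Ee^{t(\iota-R)}=\prod_i(1-t^2\omega\delta_i)^{-1/2}\le\prod_i(1-\omega\delta_i)^{-t^2/2}=e^{t^2R}.$$

Apply Theorem 7 for each value of $Y$, and take $t=\epsilon/2$. As $N\ge e^r/2$, the failure probability $p$ satisfies $p\le\mathbb E(e^\iota/N)^t\le2e^{-\epsilon^2R/4}$.

Let $\tilde x_i=\omega\delta_i\langle u_i,\hat W\rangle$. On success this equals the Gaussian regression of $x_i$ on $W$, whose mean squared error is $\delta_i$. Draw a second copy of $(X,W)$, conditionally independent given everything the decoder sees, and call its coordinate $x_i^*$. Then $D_i=\frac12\mathbb E(x_i-x_i^*)^2$.

On the event that both copies succeed, expand the square around $\tilde x_i$. The cross term has nonpositive expectation, so this event contributes at most $\delta_i$. Its complement has probability at most $2p$, and by Cauchy–Schwarz it contributes at most $2\sqrt3\,\lambda_i\sqrt{2p}$. □

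We now prove the main results, beginning with the general lower bound.

*Proof of Theorem 3.* We first replace the $\omega_i$ by a monotone sequence. Let $B_b=\{bm+1,\dots,(b+1)m\}\cap[d]$ for $b\ge1$. For each full block, let $\mu_b=\lambda_{(b+1)m}$, and define $\beta_b\ge0$ by

$$\varphi_{\mu_b}(\beta_b)=\frac1m\sum_{i\in B_b}\varphi_{\mu_b}(\omega_i).$$

For $l\in B_{b+1}$, put $\Omega_l=\max(\beta_1,\dots,\beta_b)$. This defines a nondecreasing sequence for $2m<l\le d$.

Since $\mu/(1+\mu\omega)=\mu-\mu^2\varphi_\mu(\omega)$, each full block satisfies

$$\sum_{i\in B_b}w_i\delta_i(\omega_i)\ge m\,w_{(b+1)m}\frac{\mu_b}{1+\mu_b\beta_b}\ge\sum_{l\in B_{b+1}}w_l\delta_l(\Omega_l).$$

With (5), this gives

$$\sum_iw_iD_i\ge(1-\epsilon)\sum_{l>2m}w_l\delta_l(\Omega_l).\tag{8}$$

Next we bound the cost of this sequence. Consider a level with $k=k(\nu)>2m$. Then $\Omega_k=\beta_b$ for some full block $B_b\subseteq[k]$, and $\mu_b>\nu$. We have $\varphi_\nu=y/(1-(\mu_b-\nu)y)$ with $y=\varphi_{\mu_b}$, which is a convex function of $y$. Jensen's inequality and Lemma 4 give

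$$\sum_{2m<l\le k}\varphi_\nu(\Omega_l)\le k\varphi_\nu(\beta_b)\le(1+\epsilon)J(\nu)+\frac{C(S+r)}{\epsilon m\nu}.\tag{9}$$

At other levels the left side is zero. Define

$$\theta_l(\Omega)=\int_{\nu_0}^{\max(\lambda_l,\nu_0)}\varphi_\nu(\Omega)\,d\nu=\max\Big\{0,\ \log\frac{1+\lambda_l\Omega}{1+\nu_0\Omega}\Big\}.$$

This is nondecreasing in $\Omega$, and $\log(1+\omega\lambda_l)-\omega\nu_0\le\theta_l(\omega)\le L$. Integrate (9) over $(\nu_0,\lambda_1)$, and use Lemma 2 and then (3):

$$\sum_{l>2m}\theta_l(\Omega_l)\le2(1+\epsilon)r+\frac{CL(S+r)}{\epsilon m}\le2R(\omega)-d\omega\nu_0-2mL\le\sum_{l>2m}\theta_l(\omega).\tag{10}$$

Finally we compare $(\Omega_l)$ with the constant sequence $\omega$. For $l>2m$, put

$$t_l=\theta_l(\Omega_l)-\theta_l(\omega),\qquad \alpha_l=w_l\lambda_le^{-\theta_l(\omega)}=w_l\min\{\lambda_l,(1+\nu_0\omega)\delta_l(\omega)\}.$$

The $\alpha_l$ are nonincreasing and satisfy $\alpha_l\ge w_l\delta_l(\omega)$. The $t_l$ are first nonpositive and then nonnegative. So some $\alpha\ge0$ satisfies $(\alpha_l-\alpha)t_l\le0$ for all $l$. By (10), $\sum_l\alpha_lt_l\le\alpha\sum_lt_l\le0$.

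The formula for $\theta_l$ also gives $\delta_l(\Omega)+\nu_0\ge\lambda_le^{-\theta_l(\Omega)}$. Therefore

$$\sum_{l>2m}w_l\big(\delta_l(\Omega_l)+\nu_0\big)\ge\sum_{l>2m}\alpha_le^{-t_l}\ge\sum_{l>2m}\alpha_l(1-t_l)\ge\sum_{l>2m}w_l\delta_l(\omega).$$

Substituting into (8) proves the theorem. □

*Proof of Theorem 1.* We have $R\le\frac d2\log(1+\omega\lambda_1)$ and $\log(1+t)\le t/\sqrt{1+t}$. Hence $e^L\ge8\sqrt{1+\omega\lambda_1}$, so $L\ge2$ and $\lambda_i\le e^{2L}\delta_i(\omega)$. The hypothesis implies $R\ge L^2/(c\epsilon^5)$. For small $c$ we get $7e^{2L-\epsilon^2R/8}\le\epsilon$, and Lemma 5 gives the upper bound.

For the lower bound, let $r=(1-\epsilon)R$. Since $D_i\le\lambda_i$,

$$\omega D_i+\log(\lambda_i/D_i)\ge\log(\lambda_i/D_i+\omega\lambda_i)\ge\log(1+\omega\lambda_i).$$

Summing and using (1) gives $\omega\sum_iD_i\ge2\epsilon R$. This settles the case $\omega\Delta(\omega)\le2\epsilon R$.

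Otherwise, apply Theorem 3 with accuracy $\epsilon/4$, unit weights, and

$$\nu_0=\frac{\epsilon^2R}{d\omega},\qquad m=\Big\lfloor\frac{\epsilon^2R}{4L}\Big\rfloor.$$

The two definitions of $L$ agree. For small $c$, the integer $m$ is large enough, and the left side of (3) is at most

$$(1-3\epsilon/4)R+(3/4+32Cc)\epsilon^2R\le R.$$

Since $\delta_i(\omega)\le1/\omega$,

$$\sum_{i>2m}\big(\delta_i(\omega)-\nu_0\big)\ge\Delta(\omega)-\frac{5\epsilon^2R}{4\omega}\ge\Big(1-\frac{5\epsilon}8\Big)\Delta(\omega).$$

Multiplying by $1-\epsilon/4$ proves the claim. □

*Proof of Theorem 2.* Write $q=q_r(\Sigma)$, $\Sigma'=\Pi\Sigma\Pi^T$ and $\Sigma_\mu=\Sigma'+\mu I$. Apply Theorem 6 to $A=\Sigma^{1/2}$ with rank $\lceil2r\rceil$, and apply the sample covariance bound, each with failure probability $\epsilon e^{-2r}$. By (1), $q\ge e^{-2r}\mathrm{Tr}\,\Sigma$. The failure events therefore contribute at most $2\epsilon q$ to the error. Outside them, $M$ does not overflow and

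$$\Sigma_\mu\preceq\hat\Sigma\preceq(1+3\kappa)\Sigma_\mu.\tag{11}$$

Write $X=Ag$ with $g\sim N(0,I)$. Take any code of length $r$, with $K$ as in Lemma 1. Its least errors for estimating $X$ and $\Pi X$ are

$$\mathrm{Tr}\,A(I-K)A\qquad\text{and}\qquad\mathrm{Tr}\,\Pi A(I-K)A\Pi^T.$$

By Lemma 1, $K$ is a convex combination of projections of rank at most $\lceil2r\rceil$. Thus the two errors agree within a factor $1\pm\epsilon$, simultaneously for all codes. In particular, $q_r(\Sigma')\le(1+\epsilon)q$.

Adding $N(0,\mu I_\ell)$ changes the root mean squared distance to any codebook by at most $\epsilon\sqrt q$. The function $q_r$ is homogeneous. It is also monotone in the semidefinite order, as one sees by conditioning on an independent Gaussian summand and translating the codebook. Hence (11) gives $q_r(\hat\Sigma)\le(1+C\epsilon)q$.

By (11), the density of $N(0,\Sigma_\mu)$ is at most $(1+3\kappa)^{\ell/2}\le e^{3\epsilon/2}$ times that of $N(0,\hat\Sigma)$. So the learned codebook has error at most $(1+C\epsilon)q$ on $N(0,\Sigma_\mu)$. The same bound, with a larger $C$, follows for $\Pi X$ and then for $X$. Running the algorithm with $\epsilon/C$ in place of $\epsilon$ completes the proof. □

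*Proof of Corollary 1.* In Theorem 3, take $\epsilon=\omega=1/10$, $\nu_0=1/6$ and $m=\lfloor k/10\rfloor$. Let $w_i=1$ for $i\le k$ and $w_i=0$ otherwise. The conclusion would give $\sum_{i\le k}D_i\ge0.9\cdot0.8k\cdot1.5>k$, so (3) must fail. Here $L=\log12$ and $R(\omega)-d\omega\nu_0/2-Lm\ge d/100$. The claim follows. □

*Proof of Theorem 4.* **Lower bound.** Split at the level $\nu$. Then $X=Q\xi+Z$ with $Q=[u_1,\dots,u_k]$ and $Z\sim N(0,\nu I_d)$. Restrict $\hat x$ to its first $k$ coordinates and write $\mathbb E\|\hat x\|^2=kv$, so that the average error is $1-v$. Let $P$ project $\mathbb R^k$ onto $\xi^\perp$, and let $F=P\hat x$.

Integrate by parts in $\xi$ with $x$ fixed, as in Lemma 3. We have $F\perp\xi$ and $\mathbb E\langle\xi,\hat x\rangle=(1-\nu)kv$. Concentration of $\|\xi\|$ gives

$$\mathbb E\langle F,h\rangle=-\mathbb E\,\mathrm{div}_\xi F=(k-1)\,\mathbb E\frac{\langle\xi,\hat x\rangle}{\|\xi\|^2}=k(v+o(1)).$$

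By Cauchy–Schwarz,

$$\mathbb E\|F\|^2\le kv-\frac{(\mathbb E\langle\xi,\hat x\rangle)^2}{\mathbb E\|\xi\|^2}=k(v-v^2+o(1)).$$

Since $\langle F,h\rangle=\langle F,Ph\rangle$, these imply

$$(v+o(1))^2\le(v-v^2+o(1))\,\mathbb E\|Ph\|^2/k.\tag{12}$$

Now condition only on $(\xi,Q\xi)$. The restriction $V$ of $Q$ to $\xi^\perp$ is a uniform orthonormal $(k-1)$-frame in $(Q\xi)^\perp$. For each value of $M$, let $K$ be the conditional covariance of $\mathbb E[Z\mid Y,Q\xi,M]/\sqrt\nu$ on $\mathbb R^d$. As in Lemma 4, $\nu\,\mathbb E\|Ph\|^2=\mathbb E\,\mathrm{Tr}\,V^TKV$.

Let $G$ have $k-1$ independent standard Gaussian columns in $(Q\xi)^\perp$. Its polar factor is a uniform frame independent of $G^TG$. Moreover, $\mathbb E(G^TG)^{1/2}=aI$ with $a\ge\sqrt{d-1}-\sqrt{k-1}$. For fixed $K$ and uniform $V$, Jensen's inequality, eigenvalue interlacing and Lemma 1 give

$$\mathbb Ee^{\frac{a^2}2\mathrm{Tr}\,V^TKV}\le\mathbb Ee^{\frac12\mathrm{Tr}\,G^TKG}\le\det(I-K)^{-k/2}\le e^{kr}.$$

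Conditioning on $M$ changes the law of $V$ by relative entropy at most $S$ on average. The Gibbs variational inequality [16] therefore yields $\frac12a^2\nu\,\mathbb E\|Ph\|^2\le S+kr$. Since $a^2\nu\ge(1-o(1))T$, we get

$$\mathbb E\|Ph\|^2/k\le2(\rho+\sigma)+o(1).$$

By (12), every limit point of $v$ satisfies $v\le2(\rho+\sigma)(1-v)$. This is the lower bound.

**Upper bound.** For each $i\le k$, publish a list of $\lfloor e^{\sigma T}\rfloor$ independent standard Gaussian vectors. Store the index of the vector $z_i$ that maximizes $\langle z_i,u_i\rangle$. This uses at most $S$ nats.

In probability, $\langle z_i,u_i\rangle/\sqrt T\to\sqrt{2\sigma}$ and $\|X\|^2/T\to1$. The part of $z_i$ orthogonal to $u_i$ is still standard Gaussian. Hence $\langle z_i,X\rangle/\sqrt T$ converges in law, jointly with $x_i$, to $\sqrt{2\sigma}\,x_i+N(0,1)$.

Fix $\omega<2\rho$. As $R(\omega)=(\omega/2+o(1))T$, Lemma 5 conveys $W=X+N(0,I/\omega)$ with probability $1-o(1)$ while leaving a constant fraction of the code unused. Since $T/k\to\infty$, the unused part can encode the $k$ numbers $\langle z_i,X\rangle/\sqrt T$, each with an error that tends to zero in probability.

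In the limit, the decoder has two observations of $x_i$ with independent Gaussian noises and total precision $2\sigma+\omega$. Clipped linear estimates then have error arbitrarily close to $1/(1+2\sigma+\omega)$. Letting $\omega\uparrow2\rho$ completes the proof. □

## 4 NUMERICAL COMPARISONS

We illustrate the size of the threshold effect with closed-form values; no experiments are involved. Take $d=k^2$, with $k$ unit eigenvalues and total variance $k$ spread evenly over the other directions. As $k\to\infty$,

$$\Delta(\omega)/k\to1+\frac1{1+\omega},\qquad R(\omega)/k\to\frac12\log(1+\omega)+\frac\omega2.$$

An encoder that knows the covariance needs only the first term of this rate [6]. Table 1 follows from Theorems 1 and 2.

**Table 1:** Bits per principal direction needed for a given error, to any fixed accuracy.

| Total error divided by $k$ | Memory $o(k^2/\log^2k)$ | Memory $O(k^2\log k)$ | Ratio |
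|---|---|---|---|
| 1.5 | 1.22 | 0.5 | 2.4 |
| 1.25 | 3.16 | 1 | 3.2 |
| 1.0625 | 12.82 | 2 | 6.4 |

The ratio is $1+\omega/\log(1+\omega)$, which is unbounded. For comparison, an $\ell\times d$ sketch with $\ell=\Theta(k)$ holds $\Theta(k^3)$ numbers in this example.

## 5 CONCLUSION

For Gaussian data under total squared error, the benefit of learning a hash function appears when its memory reaches about the square of the code length. Below that point, the optimal error is that of isotropic additive noise. Above it, one pass suffices to match the best quantizer. In heavy noise, the error on $k$ principal directions depends on code length and memory only through $r+S/k$.

Three questions remain open: the exact trade-off inside the threshold window for a general spectrum, the removal of the logarithmic factors, and whether efficient encoders attain the same constants.
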